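# Quintic growth is the sharp uniqueness threshold for the controlled Cahn-Hilliard-Brinkman system with general potentials in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the admissible growth in the controlled three-dimensional Cahn-Hilliard-Brinkman system when the potential $F$ is only assumed to be bounded below and to satisfy power bounds. If $f=F'$ is at most quintic, in the sense that $|f''(s)|\le c(1+|s|^3)$, then weak solutions with $H^1$ data are unique, the control-to-state operator is continuously differentiable, and optimal controls exist and satisfy first-order conditions. The exponent five cannot be raised. For every $p>5$ we construct a smooth nonnegative double-well potential, not semiconvex, with $f$ of growth at most $p$, for which uniqueness fails. In every smooth bounded domain there is a dense set of unbounded finite-energy data, each admitting at least two weak solutions for every control. On an initial time interval both solutions belong to $L^2(H^3)$ and satisfy the energy equality. The same threshold holds for the unforced Cahn-Hilliard equation with constant mobility.

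*MR Subject Classification:* 35A02, 35B33, 35K35, 35Q35, 49K20.

*Keywords:* Cahn-Hilliard-Brinkman system, general potential, critical growth, non-uniqueness, distributed optimal control.

## §1 Introduction

Given a smooth bounded domain $\Omega\subset\mathbb R^3$ and $T>0$, write $\Omega_T=\Omega\times(0,T)$. With all physical constants equal to one, the controlled Cahn-Hilliard-Brinkman system reads

$$\begin{cases}\varphi_t+\nabla\cdot(\mathbf u\varphi)=\Delta\mu,\qquad \mu=-\Delta\varphi+f(\varphi)&\text{in }\Omega_T,\\ -\Delta\mathbf u+\mathbf u=-\nabla\pi-\varphi\nabla\mu+\mathbf v,\qquad\nabla\cdot\mathbf u=0&\text{in }\Omega_T,\\ \mathbf u=0,\qquad\partial_{\mathbf n}\varphi=\partial_{\mathbf n}\mu=0&\text{on }\partial\Omega\times(0,T),\\ \varphi(0)=\varphi_0&\text{in }\Omega.\end{cases}\tag{1}$$

The unknowns are the phase field $\varphi$, the chemical potential $\mu$, the velocity $\mathbf u$ and the pressure $\pi$. The force $\mathbf v$ is the control, and $f=F'$, where $F$ is the potential.

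Bosia, Conti and Grasselli [1] proved well-posedness of the uncontrolled system when $F$ is bounded below and $f$ has cubic growth. The control problem was treated in [2], and Xiao and Pu [3] extended that analysis to a general class of cubic nonlinearities with $F$ bounded below. Their hypotheses contain no semiconvexity, that is, no lower bound on $f'$. This raises the question of how general the potential can be.

For the Cahn-Hilliard equation itself, semiconvexity gives uniqueness by the classical $H^{-1}$ estimate [4]. Nonlinearities with $H^1$-critical growth were studied on $\mathbb R^N$ in [5, 6], with global results under additional structural conditions. Rescaling arguments for pure powers appear in [7]. Non-uniqueness through self-similar solutions is known for the focusing heat equation [8, 9], whose energy is unbounded below. The proof in [9] follows the spectral scheme of [10]. We know of no earlier example for the unforced Cahn-Hilliard equation with constant mobility and a smooth coercive potential.

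We write $\|\cdot\|_q$ for the spatial $L^q$ norm, $(\cdot,\cdot)$ for the $L^2$ pairing, and $H^k=H^k(\Omega)$. The space $\mathbf V$ consists of the divergence-free fields in $H_0^1(\Omega)^3$, with the $H^1$ norm. For scalar functions on $\Omega$, the symbol $\Delta$ denotes the Neumann Laplacian, extended by duality.

The control problem is the following.

(**CP**) Minimize

$$J=\frac{\lambda_0}2\|\varphi-\varphi_d\|^2_{L^2(\Omega_T)}+\frac{\lambda_1}2\|\varphi(T)-\varphi_\Omega\|_2^2+\frac{\lambda_2}2\|\mathbf u-\mathbf u_d\|^2_{L^2(\Omega_T)}+\frac{\lambda_3}2\|\mathbf v\|^2_{L^2(\Omega_T)}\tag{2}$$

over $\mathbf v\in U_{ad}$, subject to (1).

Its data are taken as follows.

$(H_1)$ The weights $\lambda_i$ are nonnegative, and the targets $\varphi_d,\varphi_\Omega,\mathbf u_d$ are square integrable.

$(H_2)$ The set $U_{ad}\subset L^2(\Omega_T)^3$ is nonempty, bounded, closed and convex.

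For $p\ge2$, the hypothesis on the potential is

$$f=F'\in C^2(\mathbb R),\qquad F(s)\ge-c,\qquad|f''(s)|\le c(1+|s|^{p-2}).\tag{$F_p$}$$

These classes increase with $p$, and the potentials of [3] satisfy $(F_3)$. Our main conclusion is this:

*Weak solutions of (1) are unique for all potentials satisfying $(F_p)$, all finite-energy data and all square integrable controls if and only if $p\le5$.*

At $p=5$ no smallness or further structure is needed, because the lower bound on $F$ prevents concentration. For $p>5$ we construct a potential and a dense set of data for which the control-to-state operator is multivalued at every control.

The counterexample uses the absence of a maximum principle. A solution of $\psi_t+\Delta^2\psi=0$ can attain its largest value on a sphere at a positive time. We let $f$ drop sharply just above that value. A tiny excess on the sphere then triggers a response whose size does not depend on the excess. We repeat this configuration on a geometric sequence of scales, so that the response at each scale supplies the excess at the next larger one. In one solution every scale is triggered, and in the other none is.

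The trigger is related to non-uniqueness for equations with discontinuous reaction terms [11], although our nonlinearity is smooth. Potentials designed to carry a discretely self-similar solution were used by Tao [12] to prove blow-up for wave systems. Our passage from $\mathbb R^3$ to $\Omega$ is in the spirit of [10, 13].

Sections 2 and 3 treat the state system and the control problem for $p=5$. Section 4 constructs two self-similar solutions on $\mathbb R^3$ for $p>5$, and Section 5 transfers them to (1).

## §2 The regularity of weak solutions for quintic growth

Set $\mathcal E(\varphi)=\int_\Omega\big(\frac12|\nabla\varphi|^2+F(\varphi)\big)dx$.

**Definition 2.1.** Let $\varphi_0\in H^1$ have finite energy and let $\mathbf v\in L^2(\Omega_T)^3$. A weak solution of (1) is a triple with

$$\varphi\in L^\infty(0,T;H^1)\cap H^1(0,T;(H^1)^*),\qquad\mathbf u\in L^2(0,T;\mathbf V),\qquad\mu\in L^2(0,T;H^1),$$

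such that $f(\varphi)\in L^1(\Omega_T)$, $\varphi(0)=\varphi_0$ and, for almost every $t$,

$$\begin{cases}\langle\varphi_t,\zeta\rangle+(\nabla\mu,\nabla\zeta)=(\mathbf u\varphi,\nabla\zeta)&\forall\zeta\in H^1,\\ (\mu,\zeta)=(\nabla\varphi,\nabla\zeta)+(f(\varphi),\zeta)&\forall\zeta\in H^1\cap L^\infty,\\ (\nabla\mathbf u,\nabla\mathbf w)+(\mathbf u,\mathbf w)=(\mathbf v-\varphi\nabla\mu,\mathbf w)&\forall\mathbf w\in\mathbf V.\end{cases}$$

The energy equality is

$$\mathcal E(\varphi(t))+\int_0^t\big(\|\nabla\mu\|_2^2+\|\mathbf u\|_{\mathbf V}^2\big)ds=\mathcal E(\varphi_0)+\int_0^t(\mathbf v,\mathbf u)\,ds.\tag{3}$$

We also use the smaller class

$$Y_T=\{\varphi\in L^2(0,T;H^3)\cap H^1(0,T;(H^1)^*):\partial_{\mathbf n}\varphi=0\}.$$

By interpolation and Agmon's inequality $\|\omega\|_\infty\le C\|\omega\|_{H^1}^{3/4}\|\omega\|_{H^3}^{1/4}$, this space embeds in $C([0,T];H^1)\cap L^4(0,T;H^2)\cap L^8(0,T;C(\overline\Omega))$. By the spectral theorem, $\omega\mapsto(\omega_t+\Delta^2\omega,\omega(0))$ is an isomorphism from $Y_T$ onto $L^2(0,T;(H^1)^*)\times H^1$.

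Let $\mathcal B:\mathbf V^*\to\mathbf V$ be the solution operator of the Brinkman equation. The fields $\varphi\nabla\mu$ and $\nabla\cdot(\nabla\varphi\otimes\nabla\varphi)$ differ by a gradient. Thus, for $\varphi\in Y_T$, the velocity is

$$\mathbf u[\varphi,\mathbf v]=\mathcal B\big(\mathbf v-\nabla\cdot(\nabla\varphi\otimes\nabla\varphi)\big),\qquad\|\mathbf u[\varphi,\mathbf v]\|_{\mathbf V}\le C(\|\mathbf v\|_2+\|\nabla\varphi\|_4^2).\tag{4}$$

**Lemma 2.1.** *Assume $(F_p)$ and one of the following:*

*(i) $p=5$ and $\varphi_0\in H^1$;*

*(ii) $sf(s)\ge0$ for large $|s|$, and $\varphi_0\in H^2$ with $\partial_{\mathbf n}\varphi_0=0$.*

*Then (1) has a weak solution for every $\mathbf v\in L^2(\Omega_T)^3$. In case (i), its norms in Definition 2.1 are bounded in terms of $T$, $\|\varphi_0\|_{H^1}$ and $\|\mathbf v\|_{L^2(\Omega_T)}$.*

*Proof.* Use the Galerkin scheme based on the Neumann eigenfunctions, with $\mathbf u_n=\mathcal B(\mathbf v-\varphi_n\nabla\mu_n)$. It conserves the mean $a$ of $\varphi_0$ and satisfies (3), with bounded initial energies. This bounds $\varphi_n$, $\partial_t\varphi_n$, $\nabla\mu_n$ and $\mathbf u_n$ in the required spaces.

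In case (i), $f(\varphi_n)$ is bounded in $L^\infty(0,T;L^{6/5})$. In case (ii), we have $|f(s)|(1+|s|)\le Cf(s)(s-a)+C$, so testing the equation for $\mu_n$ with $\varphi_n-a$ gives

$$\int_\Omega|f(\varphi_n)|(1+|\varphi_n|)\,dx\le C(1+\|\nabla\mu_n\|_2).$$

In both cases the mean of $\mu_n$ is bounded in $L^2(0,T)$ and $f(\varphi_n)$ is uniformly integrable. By the Aubin-Lions lemma, a subsequence of $\varphi_n$ converges in $C([0,T];L^4)$. Together with Vitali's theorem and weak compactness, this allows passage to the limit in every term. □

The next estimate is proved by the rescaling method of Gidas and Spruck [14].

**Lemma 2.2.** *Assume $(F_5)$. Let $\varphi$ be a weak solution of the Neumann problem $-\Delta\varphi+f(\varphi)=\mu\in L^6(\Omega)$, with $\|\varphi\|_{H^1}\le R$. Then*

$$\|\varphi\|_\infty^4\le C_R(1+\|\mu\|_6).\tag{5}$$

*Proof.* We have $|\Delta\varphi|\le a(1+|\varphi|)$ with $a=C(1+\varphi^4)+|\mu|\in L^{3/2}$. Under this condition the Brezis-Kato iteration [15] gives $\varphi\in L^q$ for all $q<\infty$. Its test functions $\varphi\min(|\varphi|,N)^{2k}$ are admissible for the Neumann problem. Hence $\varphi\in W^{2,6}(\Omega)$.

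If (5) fails, there are solutions $\varphi_n$ and points $x_n\in\overline\Omega$ with

$$M_n=\|\varphi_n\|_\infty=|\varphi_n(x_n)|,\qquad M_n^4\ge n(1+\|\mu_n\|_6).$$

Put $z_n(y)=M_n^{-1}\varphi_n(x_n+M_n^{-2}y)$ and $f_n(s)=M_n^{-5}f(M_ns)$. On the rescaled domains,

$$|z_n|\le|z_n(0)|=1,\qquad\|\nabla z_n\|_2+\|z_n\|_6\le CR,\qquad\|-\Delta z_n+f_n(z_n)\|_6=M_n^{-4}\|\mu_n\|_6\to0.$$

The $f_n$ are uniformly Lipschitz on $[-1,1]$. A subsequence converges to some $f_\infty$ with $|f_\infty(s)|\le C|s|^5$, and

$$F_\infty(s):=\int_0^sf_\infty=\lim_nM_n^{-6}F(M_ns)\ge0.$$

Along a further subsequence the domains converge smoothly to $\mathbb R^3$ or to a half-space. Local $W^{2,6}$ estimates, up to the boundary, give a $C^1_{loc}$ limit $z$. In the half-space case we reflect it evenly. Then $-\Delta z+f_\infty(z)=0$ on $\mathbb R^3$, with $\nabla z\in L^2$, $z\in L^6$ and $|z(0)|=1$. Pohozaev's identity reads

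$$\frac12\int|\nabla z|^2+3\int F_\infty(z)=0.$$

It forces $z=0$, a contradiction. □

**Theorem 2.1.** *Assume $(F_5)$. For every $\varphi_0\in H^1$ and $\mathbf v\in L^2(\Omega_T)^3$, system (1) has exactly one weak solution. Moreover $\varphi\in Y_T$, with norm bounded in terms of $T$, $\|\varphi_0\|_{H^1}$ and $\|\mathbf v\|_{L^2(\Omega_T)}$.*

*Proof.* Existence is Lemma 2.1. Consider any weak solution, and let constants depend on $\|\varphi\|_{L^\infty(0,T;H^1)}$. By (5), for almost every $t$,

$$\|f(\varphi)\|_{H^1}\le C(1+\|\varphi\|_\infty^4)\le C(1+\|\mu\|_{H^1}).$$

Elliptic regularity gives $\|\varphi\|_{H^3}\le C(1+\|\mu\|_{H^1})$. Hence $\varphi\in Y_T$, and (1) is equivalent to

$$\varphi_t+\Delta^2\varphi+N(\varphi,\mathbf v)=0,\quad\varphi(0)=\varphi_0,\qquad N(\varphi,\mathbf v)=-\Delta f(\varphi)+\nabla\cdot(\varphi\,\mathbf u[\varphi,\mathbf v]).\tag{6}$$

The map $N:Y_T\times L^2(\Omega_T)^3\to L^2(0,T;(H^1)^*)$ is $C^1$. Indeed, its second term is a continuous polynomial. For the first term, use

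$$\nabla(f'(\varphi)\omega)=f'(\varphi)\nabla\omega+f''(\varphi)\omega\nabla\varphi.$$

By dominated convergence, $\varphi\mapsto f'(\varphi)$ and $\varphi\mapsto f''(\varphi)$ are continuous from $L^8(0,T;C(\overline\Omega))$ into $L^2(0,T;L^\infty)$ and $L^{8/3}(0,T;L^\infty)$, respectively. This gives continuity of the derivative in operator norm.

At almost every time, $\|D_\varphi N\,\omega\|_{(H^1)^*}$ is at most

$$C(1+\|\varphi\|_\infty^4+\|\mathbf u\|_{\mathbf V})\|\omega\|_{H^1}+C(1+\|\varphi\|_\infty^3)\|\omega\|_\infty+C\|\varphi\|_{H^2}\|\omega\|_{H^2}.$$

Interpolation and Young's inequality therefore give, for any $\delta>0$,

$$\|D_\varphi N\,\omega\|_{(H^1)^*}\le\delta\|\omega\|_{H^3}+C_\delta(1+\|\varphi\|_{H^3}+\|\mathbf v\|_2)\|\omega\|_{H^1}.\tag{7}$$

The difference $\omega=\varphi_1-\varphi_2$ of two solutions satisfies

$$\omega_t+\Delta^2\omega+\int_0^1D_\varphi N(\varphi_2+s\omega,\mathbf v)\,\omega\,ds=0.$$

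Testing with $\omega-\Delta\omega$ and using (7), we obtain

$$\frac d{dt}\|\omega\|_{H^1}^2+c\|\omega\|_{H^3}^2\le C\big(1+\|\varphi_1\|_{H^3}^2+\|\varphi_2\|_{H^3}^2+\|\mathbf v\|_2^2\big)\|\omega\|_{H^1}^2.$$

Gronwall's lemma yields $\omega=0$. □

## §3 The optimal control problem for quintic growth

Fix $\varphi_0\in H^1$, and let $S(\mathbf v)=(\varphi,\mathbf u,\mu)$ be the solution from Theorem 2.1. At a given state, put

$$\mathcal L\omega=\omega_t+\Delta^2\omega+D_\varphi N(\varphi,\mathbf v)\omega,\qquad\mathcal C\omega=-\mathcal B\,\nabla\cdot(\nabla\varphi\otimes\nabla\omega+\nabla\omega\otimes\nabla\varphi).$$

**Theorem 3.1.** *Assume $(F_5)$, $(H_1)$ and $(H_2)$. Then $S$ is a $C^1$ map from $L^2(\Omega_T)^3$ into $Y_T\times L^2(0,T;\mathbf V)\times L^2(0,T;H^1)$, and (CP) has a solution.*

*If $\overline{\mathbf v}$ is optimal, with state $(\overline\varphi,\overline{\mathbf u},\overline\mu)$, there is a unique adjoint state $\rho\in L^2(0,T;H^1)$ such that*

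$$\int_0^T\langle\mathcal L\omega,\rho\rangle\,dt=\int_0^T\big[\lambda_0(\overline\varphi-\varphi_d,\omega)+\lambda_2(\overline{\mathbf u}-\mathbf u_d,\mathcal C\omega)\big]dt+\lambda_1(\overline\varphi(T)-\varphi_\Omega,\omega(T))\tag{8}$$

*for all $\omega\in Y_T$ with $\omega(0)=0$. With $\vartheta=\mathcal B\big(\overline\varphi\nabla\rho+\lambda_2(\overline{\mathbf u}-\mathbf u_d)\big)$, we have*

$$\int_0^T(\vartheta+\lambda_3\overline{\mathbf v},\mathbf v-\overline{\mathbf v})\,dt\ge0\qquad\forall\mathbf v\in U_{ad}.\tag{9}$$

*Proof.* Let $\omega(0)=0$. The last estimate of Section 2, with a source term added, gives $\|\omega\|_{Y_T}\le C\|\mathcal L\omega\|_{L^2(0,T;(H^1)^*)}$. It holds uniformly when $D_\varphi N$ is multiplied by a number in $[0,1]$. By the method of continuity, $\mathcal L$ is an isomorphism from $\{\omega\in Y_T:\omega(0)=0\}$ onto $L^2(0,T;(H^1)^*)$. The implicit function theorem, applied to (6), shows that $S$ is $C^1$. Transposition gives the unique solution of (8).

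A minimizing sequence has a subsequence converging weakly in $U_{ad}$. The phase fields are bounded in $Y_T$, so a further subsequence converges in $C([0,T];L^4)$. As in Lemma 2.1, the limit is the state of the limiting control. This control is optimal by weak lower semicontinuity.

The derivatives $\omega$ and $\boldsymbol\zeta$ of the phase field and velocity in a direction $\mathbf h$ satisfy

$$\mathcal L\omega=-\nabla\cdot(\overline\varphi\,\mathcal B\mathbf h),\qquad\omega(0)=0,\qquad\boldsymbol\zeta=\mathcal C\omega+\mathcal B\mathbf h.$$

By (8) and the symmetry of $\mathcal B$, the derivative of the reduced cost is $\int_0^T(\vartheta+\lambda_3\overline{\mathbf v},\mathbf h)\,dt$. Convexity of $U_{ad}$ gives (9). □

## §4 Two self-similar solutions with the same initial datum

From now on, fix

$$p>5,\qquad\alpha=\frac2{p-1}\in\Big(0,\frac12\Big),\qquad d=d(x,t)=|x|+t^{1/4}.$$

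In this section functions are radial on $\mathbb R^3$, and $r=|x|$. Let $K$ be the kernel of $e^{-t\Delta^2}$, and set

$$\mathcal Gh(t)=\int_0^t\Delta K(t-s)*h(s)\,ds.$$

Since $K(\cdot,1)$ is a Schwartz function, scaling gives $\|\Delta K(t)\|_1=Ct^{-1/2}$ and $|\Delta K|\le Cd^{-5}$. Extended by zero to $t\le0$, the function $\Delta K$ is smooth away from $(0,0)$. As $|x|\to\infty$ it decays faster than any power, uniformly for bounded $t$.

Multiplication by $r$ and odd reflection reduce the radial equation to one dimension. This gives

$$\begin{aligned}-\mathcal Gh(r,t)&=\int_0^t\!\!\int_0^\infty\Gamma(r,r',t-s)h(r',s)\,dr'ds,\\ \Gamma(r,r',\tau)&=\frac{r'}{r\,\tau^{3/4}}\Big[\gamma\Big(\frac{r-r'}{\tau^{1/4}}\Big)-\gamma\Big(\frac{r+r'}{\tau^{1/4}}\Big)\Big],\end{aligned}\tag{10}$$

where $\gamma(y)=\frac1{2\pi}\int_{\mathbb R}\xi^2e^{-\xi^4}e^{i\xi y}d\xi$ is a Schwartz function with $\gamma(0)>0$.

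We first construct the linear profile.

**Lemma 4.1.** *There is a smooth radial $\psi_0$, with $|\nabla^i\psi_0|\le C_i(1+r)^{-2-i}$ for all $i$, such that $\psi=e^{-t\Delta^2}\psi_0$ has the following properties.*

*(a) $|\psi|\le C_0(1+d)^{-2}$.*

*(b) The maximum of $\psi$ over $r,t\ge0$ equals $1$ and is attained at a single point $(r_*,t_*)$. At this point $r_*,t_*>0$, the Hessian in $(r,t)$ is negative definite, and $\Delta K\ne0$.*

*(c) $\psi\ge c_0(1+r)^{-2}$ for $0\le t\le2t_*$, with $c_0>0$.*

*Proof.* Property (a) holds for every datum bounded by $C(1+r)^{-2}$, because $|K(t)|*|x|^{-2}\le Cd^{-2}$ and $\|K(t)\|_1$ is constant.

Start with $\psi^0=-e^{-t\Delta^2}e^{-|x|^2}$. It is negative at $t=0$. It is negative at $x=0$ because its Fourier transform is negative. On the other hand,

$$\frac d{dt}\int|x|^4\psi^0\,dx=-120\int\psi^0\,dx$$

is a positive constant, so $\psi^0$ is positive somewhere. Thus $\{\psi^0\ge\frac12\max\psi^0\}$ lies in an open rectangle $D\Subset\{r>0,\ t>0\}$.

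The functions $r^2$ and $r^4-120t$ solve the linear equation and form a coordinate system near $\overline D$. Cutting off their initial data far away, we obtain solutions $y=(y_1,y_2)$ with data in $C_c^\infty$ that still form a coordinate system. Put $\psi^1=\psi^0+a\cdot y$, with $a\in\mathbb R^2$. Its critical points in $D$ are the solutions of $-\nabla_y\psi^0=a$. For almost every $a$, three statements hold.

- These critical points are nondegenerate, by Sard's theorem.
- They avoid $\{\Delta K=0\}$. This set is null by analyticity in $r$, and so is its image under $-\nabla_y\psi^0$.
- The maximizer of $\psi^1$ in $\overline D$ is unique. Indeed, the convex function $a\mapsto\max_{\overline D}(\psi^0+a\cdot y)$ is differentiable almost everywhere, and its gradient then equals $y$ at every maximizer.

For a small such $a$, the global maximum lies in $D$. Hence $\psi^1$ satisfies (b), apart from normalization.

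Next let $\Pi=e^{-t\Delta^2}(1+r^2)^{-1}$. Its datum is a positive superposition of Gaussians, so $|\Pi|\le\Pi(0,0)=1$. Also $|\Pi_t|\le C(1+r^2)^{-1}$, so $\Pi\ge\frac12(1+r^2)^{-1}$ for small $t$. Choose $M$ with $|\psi^1|\le\frac M4(1+r^2)^{-1}$, and consider

$$\psi^1(x,t)+M\,\Pi(x/\ell,t/\ell^4).$$

For large $\ell$, this has the lower bound in (c) on any prescribed bounded time interval. The second summand is at most $M$ and tends to $M$ in $C^2_{loc}$. Hence all global maximizers approach that of $\psi^1$, and strict concavity there leaves exactly one, which is nondegenerate. Dividing by the maximum completes the proof. □

The next lemma describes the trigger. Its essential feature is that the lower bound $m_1$ is independent of the initial excess $\eta$.

**Lemma 4.2.** *For $L\ge1$ there is $\epsilon_0>0$, and for each $\epsilon\in(0,\epsilon_0]$ there are $\eta_0,m_1>0$, with the following property. Let $0<\eta\le\eta_0$, let $q\ge0$ be bounded and measurable on $\mathbb R$, and set*

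$$Z(t)=\eta+\int_{-\infty}^t(t-s)^{-3/4}q(s)\,ds,\qquad Z^*(t)=\sup_{s\le t}Z(s).$$

*Suppose that, for almost every $t$,*

*(i) $q(t)=0$ if $t<-L\sqrt\eta$;*

*(ii) $q(t)\le L\epsilon\sqrt{Z(t)}$;*

*(iii) $q(t)\ge L^{-1}\epsilon\sqrt{Z(t)}$ if $Z(t)\ge L(t^2+\epsilon Z^*(t))$.*

*Then $\int_{\mathbb R}q\ge m_1$.*

*Proof.* The function $Z$ is continuous. Define

$$\kappa=\frac1{4L^4},\quad M=\frac{8L^3}\kappa,\quad\epsilon_0=\frac1{2LM},\quad\Theta=\frac{L^4}{\epsilon^4\kappa^2},\quad N_*=\Big(\frac\kappa{32L\Theta^2}\Big)^{1/3}.$$

Let $N_i=2^iM\eta$, and let $\tau_i$ be the first time at which $Z=N_i$. We take $\eta_0\le N_*/M$.

Suppose $Z<M\eta$ up to time $\sqrt{\eta/(2L)}$. Then (iii) applies on $[0,\sqrt{\eta/(2L)}]$, and at the endpoint

$$Z\ge4L^{-1}\epsilon\,\eta^{1/2}\big(\eta/(2L)\big)^{1/8}>M\eta$$

if $\eta_0$ is small. This contradiction and (i) show that $\tau_0$ exists and $|\tau_0|\le L\sqrt\eta$.

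We prove by induction that $\tau_{i+1}\le\tau_i+\Theta N_i^2$ whenever $N_i\le N_*$. Write $N=N_i$. On $[\tau_i,\tau_i+\Theta N^2]$, the induction hypothesis gives $|t|\le L\sqrt\eta+2\Theta N^2$, and hence $Lt^2\le\kappa N/2$.

Let $\tau'$ be the first time in this interval at which $Z\in\{\kappa N,2N\}$, or the right endpoint if there is none. On $[\tau_i,\tau']$ we also have $L\epsilon Z^*\le\kappa N/2$, so (iii) applies. With $B=\epsilon\sqrt N(\tau'-\tau_i)^{1/4}$, it gives

$$Z(\tau')\ge4L^{-1}\sqrt\kappa\,B.$$

By (ii),

$$N-Z(\tau')\le L\epsilon\sqrt N\int_{-\infty}^{\tau_i}\big[(\tau_i-s)^{-3/4}-(\tau'-s)^{-3/4}\big]ds=4LB.$$

Together these imply $N\le(1+2L^4)Z(\tau')$, which excludes $Z(\tau')=\kappa N$. If $\tau'$ were the right endpoint, the first inequality would give $Z(\tau')\ge4N$, which is also impossible. Thus $Z(\tau')=2N$, and the induction is complete.

It follows that $Z$ reaches $N_*$. At the first such time, (ii) gives, for every $\ell>0$,

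$$N_*/2\le4L\epsilon\sqrt{N_*}\,\ell^{1/4}+\ell^{-3/4}\int_{\mathbb R}q.$$

Choose $\ell$ so that the first term equals $N_*/4$, and take $m_1=\ell^{3/4}N_*/4$. □

**Theorem 4.1.** *There are $\lambda>1$, a real number $A$ with $|A|=\lambda^\alpha>12$, and a nonnegative $g\in C_c^\infty((\frac14,3))$ with the following property. Put*

$$f_k(s)=\lambda^{2k}A^kg(A^{-k}s),\qquad f_*=\sum_{k\in\mathbb Z}f_k.\tag{11}$$

*Then the equation*

$$\Phi_t+\Delta^2\Phi=\Delta f_*(\Phi)\qquad\text{in }\mathbb R^3\times(0,\infty)\tag{12}$$

*has two distinct solutions $\Phi^+$ and $\Phi^-$, continuous on $\{d>0\}$, with the same initial value $\Phi_0$ for $x\ne0$. Both satisfy*

$$\Phi(x,t)=A\Phi(\lambda x,\lambda^4t),\qquad|\nabla^i\Phi|\le Cd^{-\alpha-i}\quad(0\le i\le3).\tag{13}$$

*Proof.* **Step 1. Parameters.** Take $\psi$ from Lemma 4.1, and give $A$ the sign of $-\Delta K(r_*,t_*)$. Let

$$U=\{|r-r_*|\le\rho_0,\ |t-t_*|\le\rho_0\},$$

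and define $U'$ in the same way with $2\rho_0$. Choose $\rho_0$ so small that $U'\subset\{r>0,\ 0<t<2t_*\}$ and, on $U'$, we have $\psi\ge\frac34$, $\Delta K\ne0$, and the Hessian of $\psi$ is negative definite. By (10) we may also arrange that, for $(r,t),(r',s)\in U$ with $\tau=t-s>0$,

$$|\Gamma(r,r',\tau)|\le C\tau^{-3/4},\qquad\Gamma(r,r',\tau)\ge c\,\tau^{-3/4}\quad\text{if }\tau\ge C|r-r'|^4.\tag{14}$$

Choose $R$ with $C_0(1+R)^{-2}\le\frac18$ and $U'\subset Q:=\{d\le R\}$. Fix $g_0\in C_c^\infty((\frac14,3))$ with $0\le g_0\le1$ and $g_0=1$ on $[\frac12,2]$.

In the estimates below, $c$ and $C$ depend only on $p$ and these choices. We shall choose a small $\epsilon>0$, then a number $m_0>0$, and finally a large $\lambda$. The notation $o(\cdot)$ refers to $\lambda\to\infty$ and is uniform in the function $h$ and the width $\delta$ introduced below. Set

$$\sigma=\lambda^{\alpha-5},\qquad E=\{d\le\lambda^{-5/7}\},\qquad3\nu=\min\{\alpha,\tfrac1{14}\}.$$

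The space-time measure of $E$ is $C\lambda^{-5}=o(\sigma)$.

**Step 2. A fixed point formulation.** Define

$$\mathcal Dz(x,t)=Az(\lambda x,\lambda^4t),\qquad\mathcal K=\{h\text{ radial and measurable}:0\le h\le\epsilon\mathbf 1_Q\}.$$

Scaling gives $\mathcal D^k\mathcal Gh=\mathcal G(\lambda^{2k}\mathcal D^kh)$. The kernel bounds give $|\mathcal Gh|\le C\epsilon(1+d)^{-2}$ for $h\in\mathcal K$.

Call $\varphi$ a *superposition* if

$$\varphi=\sum_{k\in\mathbb Z}\mathcal D^k(\psi+\mathcal Gh_k),\qquad h_k\in\mathcal K.$$

The $k$th term is bounded by $C\lambda^{\alpha k}(1+\lambda^kd)^{-2}$. Thus every superposition is continuous on $\{d>0\}$ and has the initial value

$$\Phi_0(x)=\sum_{k\in\mathbb Z}A^k\psi_0(\lambda^kx).$$

The terms with $k\ne0$ sum to at most $C(\lambda^{-\alpha}+\lambda^{\alpha-2}d^{-2})$. Therefore

$$|\varphi-\psi|\le C\epsilon(1+d)^{-2}+C\lambda^{-3\nu}\qquad\text{outside }E.\tag{15}$$

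For small $\epsilon$ and large $\lambda$, Lemma 4.1 and (15) give the following for every superposition.

(P1) $|\varphi|<\frac14$ outside $Q$.

(P2) $\frac12\le\varphi\le\frac32$ on $U'$, and $\varphi\le1-c$ outside $U\cup E$.

(P3) $\varphi>3/|A|$ on $\{r\le\lambda^\nu,\ t\le2t_*\}\setminus E$.

Let $g$ be any smooth function with $0\le g\le\epsilon g_0$, and define $f_k$ by (11). For $h\in\mathcal K$, put $z_h=\sum_{k\in\mathbb Z}\mathcal D^k\psi+\sum_{k\ge1}\mathcal D^k\mathcal Gh$ and consider

$$\varphi=z_h+\mathcal G\sum_{k\le0}f_k(\varphi).\tag{16}$$

The function $\sum_{k\le0}f_k$ is bounded and Lipschitz. Picard iteration therefore gives a unique solution of (16), and it is radial.

This solution is a superposition. To see this, first solve (16) with $f_k(\varphi)$ multiplied by $\mathbf 1_{\{d\le R\lambda^{-k}\}}$. The result is the superposition with $h_k=h$ for $k\ge1$ and $h_k=\mathbf 1_Q\,g(\mathcal D^{-k}\varphi)$ for $k\le0$. Each $\mathcal D^{-k}\varphi$ is again a superposition, so by (P1) the cutoffs can be dropped.

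Define $\mathcal Th=g(\varphi)\in\mathcal K$. Suppose $h_i\in\mathcal K$ and $h_i\rightharpoonup h$ in $L^2(Q)$. Then $z_{h_i}-z_h\to0$ pointwise, with the bound $Cd^{-2}\in L^2(\mathbb R^3\times(0,R^4))$. Dominated convergence and iteration of the Volterra inequality from (16) give $\mathcal Th_i\to\mathcal Th$ strongly in $L^2(Q)$. By Schauder's theorem, $\mathcal T$ has a fixed point in every nonempty closed convex subset of $\mathcal K$ that it maps into itself.

At a fixed point we have $h_0=h$. Then $\mathcal D\varphi$ also solves (16), so $\mathcal D\varphi=\varphi$. Consequently $h_k=g(\mathcal D^{-k}\varphi)$ for every $k$, and $\varphi$ solves (12).

Since $|A|\lambda^2=|A|^p$, we have $|f_*^{(i)}(s)|\le C_{i,g,\lambda}|s|^{p-i}$, and so $f_*\in C^5(\mathbb R)$. The datum $\Phi_0$ is smooth away from zero. Local parabolic regularity, up to $t=0$, bounds the first three spatial derivatives of $\varphi$ on $\{1\le d\le\lambda\}$. Scaling gives (13), with a constant depending on $g$ and $\lambda$.

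It remains to choose $g$ so that $\mathcal T$ has two fixed points.

**Step 3. The choice of $g$.** First apply Step 2 with $g=\epsilon g_0$. Denote a fixed point by $\overline h$, its solution by $\overline\varphi$, and the functions in (11) by $\overline f_k$.

By (P2), the nonlinearity equals the constant $\epsilon$ on $U'$. Hence $\overline\varphi-\psi$ solves the homogeneous linear equation there. Interior estimates and (15) give $\|\overline\varphi-\psi\|_{C^2(U)}\le C\epsilon$ for large $\lambda$. Thus $\theta=\max_U\overline\varphi=1+O(\epsilon)$ is attained at a point $(r_0,t_0)=(r_*,t_*)+O(\epsilon)$, and

$$-C\varrho^2\le\overline\varphi-\theta\le-c\varrho^2\quad\text{on }U,\qquad\varrho^2=(r-r_0)^2+(t-t_0)^2.\tag{17}$$

Let $\delta\in(0,\frac18)$ be a width to be fixed in Step 5. Choose a smooth $g_1$ with $0\le g_1\le1$ that vanishes outside $(\theta+\delta,2)$ and equals one on $[\theta+2\delta,\frac32]$. From now on,

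$$g=\epsilon(g_0-g_1).$$

This function satisfies $0\le g\le\epsilon g_0$.

**Step 4. Comparison with $\overline\varphi$.** Let $h\in\mathcal K$ and let $\varphi$ solve (16). Set

$$m=m(h)=\iint(\overline h-h),\qquad n=n(h)=\iint|\overline h-h|,\qquad j=\epsilon g_1(\varphi)\mathbf 1_U,$$

$$q(t)=\int_0^\infty j(r,t)\,dr,\qquad I(t)=\int_0^t\!\!\int_{\mathbb R^3}j\,dx\,ds,\qquad W(t)=\int_0^t(t-s)^{-3/4}q(s)\,ds.$$

Here $I(t)$ is comparable to $\int_0^tq$. Also $I(t)\le CW(t)$ for $t\le2t_*$, and $W$ is continuous with $W\le C\epsilon$.

By (P2), $g_1(\varphi)$ vanishes outside $U\cup E$. Subtracting the equations gives

$$\varphi-\overline\varphi=\mathcal G(s_1+s_2+s_3-j),\tag{18}$$

where

$$s_1=\sum_{k\ge1}\lambda^{2k}\mathcal D^k(h-\overline h),\qquad s_2=\epsilon\big(g_0(\varphi)-g_0(\overline\varphi)\big),$$

$$s_3=-\epsilon g_1(\varphi)\mathbf 1_E+\sum_{k<0}\big(f_k(\varphi)-\overline f_k(\overline\varphi)\big).$$

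None of the following estimates uses a derivative of $g_1$, so they are uniform in $\delta$.

The source $s_1$ comes from the smaller scales. It is supported in $\{d\le R/\lambda\}$ and satisfies

$$\|s_1\|_{L^1}\le2\sigma n,\qquad\iint s_1=-m\sum_{k\ge1}(A\lambda^{-5})^k.$$

Smoothness of the kernel and the choice of the sign of $A$ give

$$\mathcal Gs_1=\sigma m|\Delta K|+o(\sigma)\qquad\text{on }U.$$

Next, $|s_3|\le\mathbf 1_E+C\lambda^{-2}$, so $\|\mathcal Gs_3\|_{L^1(Q)}=o(1)$. For $t\le2t_*$, property (P3) shows that $s_3$ vanishes outside $E\cup\{r\ge\lambda^\nu\}$. Write $Q_t$ for the part of $Q$ up to time $t$. The bound $|E|=o(\sigma)$ and the rapid decay of the kernel give

$$\|\mathcal Gs_3\|_{L^1(Q_{2t_*})}+\|\mathcal Gs_3\|_{L^\infty(U)}=o(\sigma).$$

Finally, $s_2$ vanishes outside $Q\setminus U'$, and $|s_2|\le C\epsilon|\varphi-\overline\varphi|$. By (18) and Young's inequality,

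$$\|s_2\|_{L^1(Q_t)}\le C\epsilon\big(\sigma n+I(t)+\|s_2\|_{L^1(Q_t)}+\|\mathcal Gs_3\|_{L^1(Q_t)}\big).$$

For small $\epsilon$, the term containing $s_2$ on the right can be absorbed. The support of $s_2$ is separated from $U$, so $|\mathcal Gs_2(x,t)|\le C\|s_2\|_{L^1(Q_t)}$ on $U$.

Since $\mathcal Th-\overline h=s_2-j-\epsilon g_1(\varphi)\mathbf 1_E$, we have proved

$$\|\mathcal Th-\overline h+j\|_{L^1}\le C\epsilon I(\infty)+o(1)\tag{19}$$

and

$$\big|\varphi-\overline\varphi-\sigma m|\Delta K|+\mathcal Gj\big|\le C\epsilon\big(\sigma n+W(t)\big)+o(\sigma)\qquad\text{on }U.\tag{20}$$

**Step 5. The triggered solution.** For $0<m_0\le\epsilon|U|$, let

$$\mathcal K^+=\{h\in\mathcal K:m(h)\ge m_0,\ n(h)\le2m(h)\}.$$

This set is closed and convex. It contains $0$, because $\overline h=\epsilon$ on $U$.

For $h\in\mathcal K^+$, put $\eta=\sigma m$, $Z=\eta+W$ and $Z^*(t)=\sup_{s\le t}Z(s)$. If $\lambda$ is large, depending on $\epsilon$ and $m_0$, the right side of (20) is at most $C\epsilon Z$. By (14) and (17),

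$$\varphi-\theta\le CZ(t)-c\varrho^2\qquad\text{on }U.$$

Hence

$$j(r,t)\ne0\quad\Longrightarrow\quad\varrho^2\le CZ(t).\tag{21}$$

In particular, $q\le C\epsilon\sqrt Z$. If $t'=\inf\{t:I(t)>0\}$ is finite, then $Z(t')=\eta$, and (21) gives $|t'-t_0|\le C\sqrt\eta$ by continuity. Thus $q=0$ almost everywhere for $t<t_0-C\sqrt\eta$.

For a lower bound, use (14), (21) and $\int_0^{C|r-r'|^4}\tau^{-3/4}d\tau\le C|r-r'|$. On $U$ we find

$$-\mathcal Gj\ge cW(t)-C\epsilon\int_{|r'-r_0|^2\le CZ^*(t)}|r-r'|\,dr'\ge cW(t)-C\epsilon\big(Z^*(t)+\varrho^2\big).$$

Together with (17) and (20), this gives a constant $c_1>0$, independent of $\epsilon,m_0,\lambda,\delta$, such that

$$\varphi-\theta\ge c_1Z(t)-C\big(\varrho^2+\epsilon Z^*(t)\big)\qquad\text{on }U.\tag{22}$$

We now fix

$$\delta=\tfrac14c_1\sigma m_0.$$

Then $2\delta\le c_1Z/2$. By (22) and (P2), $j=\epsilon$ wherever $C(\varrho^2+\epsilon Z^*)\le c_1Z/2$. This region lies in $U$, since $Z\le\eta+C\epsilon$ is small. Consequently

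$$q(t)\ge c\epsilon\sqrt{Z(t)}\qquad\text{if }Z(t)\ge C\big((t-t_0)^2+\epsilon Z^*(t)\big).$$

After shifting time by $t_0$, the hypotheses of Lemma 4.2 hold with a constant $L$ independent of $\epsilon,m_0,\lambda$. Fix $\epsilon\le\epsilon_0(L)$, small enough for all previous steps. Since $\eta\le C\sigma\to0$, the lemma gives $I(\infty)\ge cm_1(L,\epsilon)$ for large $\lambda$. Fix $m_0\le\epsilon|U|$ with $2m_0\le cm_1(L,\epsilon)$. Then (19) yields, for large $\lambda$,

$$m(\mathcal Th)\ge\tfrac34I(\infty)\ge m_0,\qquad n(\mathcal Th)\le\tfrac54I(\infty)\le2m(\mathcal Th).$$

Thus $\mathcal T\mathcal K^+\subset\mathcal K^+$.

**Step 6. The untriggered solution.** Let

$$\mathcal K^-=\{h\in\mathcal K:n(h)\le c_2m_0\},\qquad0<c_2<1.$$

This set is closed and convex, contains $\overline h$, and is disjoint from $\mathcal K^+$. If $c_2$ is small and $\lambda$ is large, then for $h\in\mathcal K^-$ the estimates (14), (17) and (20) give

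$$\varphi-\theta\le\delta/2+CW(t)\qquad\text{on }U.$$

Suppose $t'=\inf\{t:I(t)>0\}$ were finite. Then $W(t')=0$, so $\varphi<\theta+\delta$ in $U$ for a short time after $t'$. Hence $j=0$ there, a contradiction. Therefore $I(\infty)=0$, and (19) gives $n(\mathcal Th)=o(1)$. For large $\lambda$, we conclude that $\mathcal T\mathcal K^-\subset\mathcal K^-$.

By Step 2 there are fixed points $h^\pm\in\mathcal K^\pm$. Their solutions $\Phi^\pm$ are distinct, because $g(\Phi^+)=h^+\ne h^-=g(\Phi^-)$. □

## §5 Non-uniqueness beyond quintic growth

Fix the objects of Theorem 4.1; constants may now depend on them. Define

$$f(s)=s^3-s+\sum_{k\ge1}f_k(s),\qquad F(s)=\frac14+\int_0^sf.\tag{23}$$

The sum is locally finite and vanishes on $[-3,3]$, and $sf_k(s)\ge0$. Hence $F$ is smooth, its only critical points are $0$ and $\pm1$, and

$$F(s)\ge\tfrac14(s^2-1)^2,\qquad\text{with equality for }|s|\le3.$$

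Since $|A|\lambda^2=|A|^p$, condition $(F_p)$ holds. Also $|(f-f_*)'(s)|\le C(1+s^2)$. The potential depends only on $p$.

Translate $\Omega$ so that $0\in\Omega$, and fix $\chi\in C_c^\infty(\Omega)$ equal to one near zero. Set

$$b=\frac38-\frac\alpha4\in\Big(\frac14,\frac38\Big).$$

For $\beta\in(b,\frac38)$ and $\tau\le1$, define spaces $X_\tau$ and $\mathcal H_\tau$ by the norms

$$\|w\|_{X_\tau}=\operatorname*{ess\,sup}_{0<t<\tau}t^{-\beta}\big(\|w(t)\|_{L^2(\Omega)}+t^{7/16}\|w(t)\|_{H^{7/4}(\Omega)}\big),$$

$$\|h\|_{\mathcal H_\tau}=\operatorname*{ess\,sup}_{0<t<\tau}t^{1/2-\beta}\|h(t)\|_{L^2(\mathbb R^3)}.$$

Functions on $\Omega$ are extended by zero when regarded as elements of $\mathcal H_\tau$. Sobolev embedding and interpolation give

$$\|w(t)\|_\infty+\|\nabla w(t)\|_3\le Ct^{\beta-3/8}\|w\|_{X_\tau},\qquad\|\nabla w(t)\|_4\le Ct^{\beta-7/16}\|w\|_{X_\tau}.\tag{24}$$

Using the Neumann Laplacian, put

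$$\mathcal Ih(t)=\int_0^te^{-(t-s)\Delta^2}h(s)|_\Omega\,ds,\qquad\mathcal G_\Omega h=\Delta\mathcal Ih.$$

By the spectral theorem, for $t\le1$ the operator $\Delta e^{-t\Delta^2}$ has norm at most $Ct^{-1/2}$ on $L^2$, and at most $Ct^{-15/16}$ from $L^2$ to $H^{7/4}$. Thus $\mathcal G_\Omega:\mathcal H_\tau\to X_\tau$ is bounded uniformly in $\tau$. Likewise,

$$\|\mathcal Ih(t)\|_2+t^{7/16}\|\mathcal Ih(t)\|_{H^{7/4}}\le C\int_0^t\Big(\frac t{t-s}\Big)^{7/16}\|h(s)\|_2\,ds.\tag{25}$$

The linearization at $\Phi^\pm$ does not become small as $\tau\to0$. The next lemma handles it by using periodicity in $\log t$.

**Lemma 5.1.** *Let $\Phi\in\{\Phi^+,\Phi^-\}$ and $P=f_*'(\Phi)$. For all but finitely many $\beta\in(b,\frac38)$, and for all sufficiently small $\tau$, the operator $w\mapsto w-\mathcal G_\Omega(Pw)$ on $X_\tau$ has a linear right inverse $\mathcal R$, bounded independently of $\tau$.*

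*Proof.* By (11) and (13),

$$|P|\le Cd^{-2},\qquad P(x,t)=\lambda^2P(\lambda x,\lambda^4t).$$

We first invert $\mathrm{Id}-P\mathcal G$ on $\mathcal H_\infty$, defined as above with $\tau=\infty$. Let $\mathcal Z=L^\infty(\lambda^{-4},1;L^2(\mathbb R^3))$, and associate with $h$ the sequence

$$h_n(x,t)=\lambda^{3n/2}h(\lambda^nx,\lambda^{4n}t)\in\mathcal Z,\qquad n\in\mathbb Z.$$

The norm of $\mathcal H_\infty$ is equivalent to $\sup_na^n\|h_n\|_{\mathcal Z}$, where $a=\lambda^{2-4\beta}$. The operator $P\mathcal G$ is causal and commutes with this dilation. Therefore

$$(P\mathcal Gh)_n=\sum_{i\ge0}L_ih_{n-i},\qquad\|L_i\|\le C\lambda^{-4i}.$$

The bound follows by integrating $(t-s)^{-1/2}$ over the part $s<t$ of $(\lambda^{-4i-4},\lambda^{-4i})$.

Each $L_i$ is compact on $\mathcal Z$. Indeed, before multiplication by $P$, the image of a bounded set is bounded in $L^\infty(H^1(\mathbb R^3))$ and uniformly Hölder continuous in time with values in $L^2$. On $[\lambda^{-4},1]$, the function $P$ is continuous and tends to zero uniformly as $|x|\to\infty$. The theorems of Rellich and Arzelà-Ascoli then apply.

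After complexification, $\widehat L(z)=\sum_{i\ge0}L_iz^i$ is a holomorphic family of compact operators on $|z|<\lambda^4$. The operator $\mathrm{Id}-\widehat L(0)$ is invertible, since $L_0$ is a Volterra operator with kernel bounded by $C(t-s)^{-1/2}$. By the analytic Fredholm theorem [16, Theorem VII.1.9], $\mathrm{Id}-\widehat L(z)$ is invertible outside a discrete subset of the disc.

For all but finitely many $\beta\in(b,\frac38)$, the circle $|z|=a$ avoids that subset. Near this circle the inverse has a Laurent expansion $\sum_{i\in\mathbb Z}M_iz^i$ with $\sum_i\|M_i\|a^i<\infty$. Convolution with $(M_i)$ inverts $\mathrm{Id}-P\mathcal G$ on $\mathcal H_\infty$. By causality, extension by zero and restriction give right inverses on $\mathcal H_\tau$, bounded independently of $\tau$.

We now compare $\mathcal G_\Omega$ with $\mathcal G$. The function $y=\mathcal G_\Omega h-\mathcal Gh$ satisfies $\|y(t)\|_{L^2(\mathbb R^3)}\le Ct^\beta\|h\|_{\mathcal H_\tau}$ and solves the homogeneous equation in $\Omega$. Hence, on $\mathbb R^3$,

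$$(\partial_t+\Delta^2)(\chi y)=[\Delta^2,\chi]y,\qquad\chi y(0)=0.$$

The commutator is bounded from $L^2$ to $H^{-3}$, so

$$\|\chi y(t)\|_2\le C\int_0^t(t-s)^{-3/4}s^\beta ds\,\|h\|_{\mathcal H_\tau}\le Ct^{\beta+1/4}\|h\|_{\mathcal H_\tau}.$$

Since $|P|\le Ct^{-1/2}$ and $(1-\chi)P$ is bounded, the operator $P\mathcal G_\Omega-P\mathcal G$ has norm at most $C\tau^{1/4}$ on $\mathcal H_\tau$. For small $\tau$, a Neumann series gives a uniformly bounded right inverse $\mathcal R_0$ of $\mathrm{Id}-P\mathcal G_\Omega$. The required operator is $\mathcal Rw=w+\mathcal G_\Omega\mathcal R_0(Pw)$. □

**Theorem 5.1.** *Let $p>5$, and let $F$ be the smooth double-well potential (23), which satisfies $(F_p)$. For every smooth bounded domain $\Omega\subset\mathbb R^3$, there is a dense subset of $H^1(\Omega)$, consisting of finite-energy data, with the following property.*

*For every $\varphi_0$ in this set, every $T>0$ and every $\mathbf v\in L^2(\Omega_T)^3$, system (1) has two weak solutions whose phase fields $\varphi^\pm$ differ at arbitrarily small positive times. For some $\tau>0$, both phase fields belong to $Y_\tau$ and are bounded on $\Omega\times(t,\tau)$ for each $t\in(0,\tau)$, and both solutions satisfy (3) on $[0,\tau]$.*

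*Proof.* Consider the data

$$\varphi_0=\chi\Phi_0+\phi,\qquad\phi\in H^2,\quad\partial_{\mathbf n}\phi=0.$$

By (13), $|\nabla\Phi_0|^2+|\Phi_0|^{p+1}\le C|x|^{-2-2\alpha}$. This bound is locally integrable precisely because $p>5$. Thus the data have finite energy. They form a translate of a dense subspace of $H^1$.

Fix $\phi$ and $\mathbf v$, and choose $\beta$ admissible in Lemma 5.1 for both $\Phi^+$ and $\Phi^-$. Let $\Phi$ be either of them.

**Step 1. Construction for short times.** We seek $\varphi=\chi\Phi+\phi+w$ with $\|w\|_{X_\tau}\le1$. Put

$$\mathcal N(w)=f(\varphi)-\chi f_*(\Phi)-\Delta\phi-Pw,\qquad e=[\Delta,\chi]f_*(\Phi)-[\Delta^2,\chi]\Phi.$$

The function $e$ is supported where $\chi$ is not locally constant, and is bounded by (13). Equation (6) becomes

$$w_t+\Delta^2w=\Delta\big(Pw+\mathcal N(w)\big)+e-\mathbf u[\varphi,\mathbf v]\cdot\nabla\varphi,\qquad w(0)=0.$$

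It is therefore enough to solve

$$w=\mathcal R\Big(\mathcal G_\Omega\mathcal N(w)+\mathcal I\big(e-\mathbf u[\varphi,\mathbf v]\cdot\nabla\varphi\big)\Big).\tag{26}$$

Since $\phi$ and $(1-\chi)\Phi$ are bounded,

$$|\mathcal N(0)|\le C(1+|\Phi|^{p-1})+|\Delta\phi|\le Cd^{-2}+|\Delta\phi|.$$

As $\|d^{-2}\|_2\le Ct^{-1/8}$, we obtain $\|\mathcal N(0)\|_{\mathcal H_\tau}\le C\tau^{3/8-\beta}$. On the unit ball of $X_\tau$, (24) gives

$$|f'(\varphi)-P|\le C(1+|\Phi|+|w|)^{p-2}(1+|w|)\le Ct^{-1/2+\beta-b}.$$

Thus $\mathcal N$ is Lipschitz from this ball into $\mathcal H_\tau$, with constant $C\tau^{\beta-b}$.

By (13), (24) and (4),

$$\|\nabla\varphi\|_3\le Ct^{b-3/8},\qquad\|\nabla\varphi\|_4\le Ct^{b-7/16},\qquad\|\mathbf u\|_{\mathbf V}\le C(\|\mathbf v\|_2+t^{2b-7/8}).\tag{27}$$

Since $b>\frac14$, the velocity is bounded in $L^2(0,\tau;\mathbf V)$. By (4), it also depends Lipschitz continuously on $w$ in that norm, uniformly in $\tau$. Now use $\|\mathbf u\cdot\nabla\varphi\|_2\le\|\mathbf u\|_6\|\nabla\varphi\|_3$ in (25), together with

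$$\Big(\int_0^t\Big(\frac t{t-s}\Big)^{7/8}s^{2b-3/4}ds\Big)^{1/2}=Ct^{b+1/8}.$$

This shows that the term containing $\mathcal I$ in (26) has $X_\tau$ norm and Lipschitz constant at most $C\tau^{b+1/8-\beta}$.

The three exponents $\frac38-\beta$, $\beta-b$ and $b+\frac18-\beta$ are positive. For small $\tau\le T$, the contraction principle solves (26) in the unit ball.

**Step 2. Regularity and energy.** From (24) and $(b-\frac38)(p-1)=-\frac12$, we get

$$\|w\|_{p+1}^{p+1}\le\|w\|_\infty^{p-1}\|w\|_2^2\le Ct^{2b-1/2},\qquad\big\||w|^{p-1}\big\|_4\le\|w\|_\infty^{p-3/2}\|w\|_2^{1/2}\le Ct^{-5/16}.$$

The first estimate and dominated convergence show that $\varphi(t)$ is bounded in $L^{p+1}$ and tends to $\varphi_0$ there as $t\to0$. The second, together with $\|d^{-2}\|_4\le Ct^{-5/16}$ and (27), gives

$$\|\nabla f(\varphi)\|_2\le\|f'(\varphi)\|_4\|\nabla\varphi\|_4\le Ct^{b-3/4}.$$

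This is square integrable because $b>\frac14$. As $f(\varphi)$ is bounded in $L^1(\Omega)$, it follows that $f(\varphi)\in L^2(0,\tau;H^1)$. Also $\mathbf u\varphi\in L^2(0,\tau;L^2)$.

Hence $N(\varphi,\mathbf v)\in L^2(0,\tau;(H^1)^*)$. Equation (6) holds when tested with each Neumann eigenfunction, so the linear theory recalled in Section 2 gives $\varphi\in Y_\tau$. With $\mu=-\Delta\varphi+f(\varphi)$, we obtain a weak solution on $[0,\tau]$.

By (13) and (24), $\varphi$ is bounded on $\Omega\times(t_1,\tau)$ for each $t_1>0$. Testing with $\mu$ and $\mathbf u$ therefore gives the energy equality on $[t_1,t]$. Convergence to $\varphi_0$ in $H^1\cap L^{p+1}$ lets us send $t_1\to0$, which proves (3).

**Step 3. Distinctness and continuation.** Let $\varphi^\pm=\chi\Phi^\pm+\phi+w^\pm$ be the two solutions on a common interval. By (13), $\|\Phi^+(t)-\Phi^-(t)\|_\infty$ is of order $t^{-\alpha/4}$ along a sequence of times tending to zero. More precisely, choose $(x_1,t_1)$ with $t_1>0$ and $\Phi^+(x_1,t_1)\ne\Phi^-(x_1,t_1)$. For large $n$, (13) and (24) give

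$$|\varphi^+-\varphi^-|\ge c\lambda^{\alpha n}-C\lambda^{(3/2-4\beta)n}$$

almost everywhere near $(\lambda^{-n}x_1,\lambda^{-4n}t_1)$. Since $\beta>b$, we have $\frac32-4\beta<\alpha$. The right side is thus positive for all large $n$.

Finally, decrease $\tau$ so that both $\varphi^\pm(\tau)$ belong to $H^2$ and satisfy the Neumann condition. Since $sf(s)\ge0$ for $|s|\ge1$, Lemma 2.1(ii) continues both solutions as weak solutions up to time $T$. □

**Remark 5.1.** *Theorems 2.1 and 5.1 together prove the equivalence stated in the introduction. We add two comments on its scope.*

*(1) Deleting the velocity terms from the proofs gives the same two theorems for the Cahn-Hilliard equation $\varphi_t=\Delta(-\Delta\varphi+f(\varphi))$ with Neumann conditions. Thus the non-uniqueness requires neither a force nor a flow.*

*(2) Sharpness refers to the whole class $(F_p)$. The potential (23) is specially constructed and is not semiconvex, and the data in Theorem 5.1 are unbounded near one point. We do not decide whether, for some potential satisfying $(F_p)$ with $p>5$, a solution with smooth initial data can become singular.*
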